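# A Square-Root Law for the Existence of Robust Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Prach and Lampert attribute the poor performance of robust classifiers to a shortage of data. The competing explanation is that no robust and accurate classifier exists. We ask how much data it takes to find out which explanation is right. On every compact input domain, in every norm and for any number of classes, if learning a robust classifier takes $n$ examples, then verifying that one exists takes $\Theta(\sqrt n)$. An optimal test is to try to overfit the training set robustly. We determine, up to a logarithm, how this saving disappears when the classifier may make some errors. Finally, we consider measuring the best possible robust accuracy. With two classes this takes $o(n)$ examples on every domain, but with three classes it can take $\Omega(n)$.

## 1. Introduction

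There are two very different reasons why robust training might fail. Tsipras et al. [2] construct distributions on which no classifier is both accurate and robust. Prach and Lampert [1] construct distributions on which a perfect robust classifier exists, but learning it takes exponentially many examples. Collecting more data solves the second problem and not the first, so we would like to know which one we face before collecting it.

Some evidence is easy to obtain. The classes of common image datasets are well separated on the available samples [3], and 1-Lipschitz networks can overfit CIFAR-10 robustly [1]. Prach and Lampert caution that fitting a sample does not show that the distribution can be fit. The usual way to close this gap is to wait until the fitted classifier generalizes, but that requires the very data we lack.

We therefore ask: *how many examples must we fit robustly before we may conclude that a robust classifier exists?* Our answer consists of three insights.

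**Insight 1: Robust overfitting becomes evidence long before it generalizes.** At any fixed accuracy, the sample complexity of verifying that a robust classifier exists is the square root of that of learning one. The constants do not depend on the domain, the dimension, the norm, the radii or the number of classes.

**Insight 2: The saving requires an almost perfect fit.** If the test must tolerate an unavoidable robust error $\eta$, it needs roughly an $\eta$-fraction of the data needed for learning, in addition to the square root.

**Insight 3: Measuring is cheaper than learning for two classes, but not for three.** With two classes, the best possible robust accuracy can be estimated from a vanishing fraction of the data needed for learning, also on continuous domains. With three classes there are Euclidean domains on which only a constant factor can be saved.

## 2. Background & notation

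### 2.1. Robust accuracy and conflicts

Fix a norm on $\mathbb R^d$, a compact domain $X\subset\mathbb R^d$ and $K\ge2$ classes. Data comes from a distribution $\mathcal D$ on $Z=X\times[K]$. A Borel classifier is *$r$-robustly correct* at $(x,y)$ if it outputs $y$ on the closed ball of radius $r$ around $x$. Its robust accuracy is the probability of this event. We write $\mathrm{opt}_r$ for one minus the supremum of the robust accuracy over all classifiers.

Points $z=(x,y)$ and $z'=(x',y')$ are in *$r$-conflict*, written $z\sim_r z'$, if $y\neq y'$ and $\|x-x'\|\le 2r$. No classifier is robustly correct at both. Conversely, a compact conflict-free set is classified robustly by labeling the $r$-neighborhood of each class. By inner regularity,
$$1-\mathrm{opt}_r=\sup\{\mathcal D(I): I \text{ is Borel and has no $r$-conflict}\}.\tag{1}$$

For the $L_2$ norm, (1) is also the best *certified* robust accuracy of a 1-Lipschitz classifier in the sense of [1]. Indeed, the classes of a compact conflict-free set are $2r'$ apart for some $r'>r$. The map sending class $y$ to $\sqrt2\,r'e_y$ then has a 1-Lipschitz extension by Kirszbraun's theorem.

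### 2.2. Three tasks

Fix radii $0<\epsilon\le\delta$. Theorem 2 of [1] uses $\epsilon=\delta/2$. We study the smallest sample sizes at which the following tasks can be solved for all distributions on $Z$.

- **Learning**, $n_L(\alpha)$: whenever $\mathrm{opt}_\delta=0$, output a classifier with expected $\epsilon$-robust error at most $\alpha$.
- **Verifying**, $n_V(\alpha,\eta)$: accept if $\mathrm{opt}_\delta\le\eta$ and reject if $\mathrm{opt}_\epsilon\ge\alpha$, each with probability at least $3/4$.
- **Measuring**, $n_M(\alpha)$: output a number in $[\mathrm{opt}_\epsilon-\alpha,\ \mathrm{opt}_\delta+\alpha]$ with probability at least $3/4$.

For a sample $S$, let $\mathrm{err}(S)$ be the smallest number of $\delta$-robust training errors of any classifier. Equivalently, it is the smallest number of examples whose removal leaves no $\delta$-conflict.

### 2.3. Hard configurations

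A *hard configuration* is a list of pairs $(a_i,b_i)\in X^2$ with
$$\|a_i-b_i\|\le2\epsilon,\qquad \|a_i-b_j\|>2\delta\quad(i\ne j).$$
This abstracts the No Free Robustness construction of [1], where $a_i$ and $b_i$ are two copies of a hypercube vertex that differ in the non-robust feature.

Let $k$ be the largest size of a hard configuration. We assume $2\le k<\infty$. Finiteness is automatic for $\epsilon<\delta$, because the $a_i$ are more than $2(\delta-\epsilon)$ apart.

If $\mathcal D$ consists of masses $p_i$ at $(a_i,1)$ and $p_i'$ at $(b_i,2)$, then conflicts occur only within pairs, so
$$\mathrm{opt}_\epsilon=\mathrm{opt}_\delta=\textstyle\sum_i\min(p_i,p_i').\tag{2}$$

**Lemma 1.** *If $u_i\sim_\epsilon v_i$ for $i=1,\dots,s$ and $u_i\not\sim_\delta v_j$ for all $i\ne j$, then $s\le4k$.*

*Proof.* Color each class red or blue at random, and keep $i$ if $u_i$ is red and $v_i$ is blue. On average $s/4$ indices are kept. For kept $i\neq j$, the labels of $u_i$ and $v_j$ differ, so their inputs are more than $2\delta$ apart. The kept pairs therefore form a hard configuration. ∎

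## 3. Verifying needs less data

To learn on a hard configuration, we must see most of its pairs. To notice that it carries both labels, we only need to see some pair twice, and by the birthday paradox this happens much earlier. General distributions have no such division into pairs, yet they obey the same law.

**Theorem 1 (Square-Root Law).** *For $0<\alpha\le1/100$, the following statements hold with universal constants.*

1. *$n_L(\alpha)=\Theta(k/\alpha)$.*
2. *The test that accepts exactly when $\mathrm{err}(S)=0$ solves the verification task for $\eta=0$ with $O(\sqrt k/\alpha)$ examples.*
3. *Every test for this task needs at least $\sqrt{k-1}/(4\alpha)$ examples.*

*In particular, $n_V(\alpha,0)=\Theta\big(\sqrt{n_L(\alpha)/\alpha}\big)$.*

The main step is to show that unavoidable error produces conflicts early.

**Lemma 2.** *Suppose $\mathrm{opt}_\epsilon\ge\alpha$. Set $m=\max(n,\lceil 32k/\alpha\rceil)$ and $\mu=2^{-13}\alpha n^2/m$. If $\mu\ge64$, then $S\sim\mathcal D^n$ has $\mathrm{err}(S)\ge\mu/2$ with probability at least $3/4$.*

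*Proof.* We use Strassen's theorem [10]. For a closed relation on $Z$, the largest probability it receives under a coupling of $\mathcal D$ with itself is
$$1-\sup_{A\text{ closed}}\big(\mathcal D(A)-\mathcal D(N(A))\big),$$
where $N(A)$ is the set of points related to a point of $A$. For the relation $\sim_\epsilon$, the set $A\setminus N(A)$ is conflict-free. By (1), there is therefore a coupling $(u,v)$ with $\mathbb P(u\sim_\epsilon v)\ge\alpha$.

Draw $m$ independent pairs $(u_i,v_i)$ from this coupling. Keep each index with probability $p=n/(16m)$, and for each kept index output $u_i$ or $v_i$ according to a fair coin. Truncating the output, or padding it with fresh draws, gives $S\sim\mathcal D^n$. By Markov's inequality, truncation occurs with probability at most $1/16$.

By Chebyshev's inequality, a binomial variable with mean at least 64 reaches half its mean with probability at least $15/16$. Call $i$ *active* if $u_i\sim_\epsilon v_i$. With probability at least $15/16$, at least $\alpha m/2$ indices are active.

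*Link* two active indices $i\ne j$ if $u_i\sim_\delta v_j$ or $u_j\sim_\delta v_i$. By Lemma 1, a maximal family of disjoint links misses at most $4k\le\alpha m/8$ active indices. It thus contains at least $\alpha m/8$ links.

For each of these links, independently with probability $p^2/4$, both indices are kept and the coins select a specified conflicting pair. The number of disjoint conflicts produced in this way is binomial with mean at least $\mu$. It reaches $\mu/2$ with probability at least $15/16$, and each of these conflicts forces a training error. The three failure probabilities sum to $3/16$. ∎

*Proof of Theorem 1.*

**Defining the hard distributions.** Take a hard configuration of size $k$. For $\phi\in\{1,2\}^{k-1}$, let $\mathcal D_\phi$ put mass $1-4\alpha$ on $(a_k,1)$. For each $i<k$, it puts mass $4\alpha/(k-1)$ on $(a_i,1)$ if $\phi_i=1$, and on $(b_i,2)$ otherwise. By (2), each $\mathcal D_\phi$ has $\mathrm{opt}_\delta=0$, while their average $\bar{\mathcal D}$ has $\mathrm{opt}_\epsilon=2\alpha$.

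**Proof of statement 1.** The lower bound follows [1]. Draw $\phi$ uniformly. If pair $i$ does not occur in the sample, the learner is robustly wrong on it with probability at least $1/2$. The expected error is therefore at least $2\alpha\big(1-\frac{4\alpha n}{k-1}\big)$, which forces $n\ge(k-1)/(8\alpha)$.

For the upper bound, let $P(S)$ be the set of points of $Z$ that have no $\delta$-conflict with $S$. Define $f_S(\tilde x)$ as the smallest label $y$ for which some $(x,y)\in P(S)$ has $\|x-\tilde x\|\le\epsilon$, and as $1$ if there is none. This classifier is Borel, since $P(S)$ is $\sigma$-compact. It is $\epsilon$-robustly correct at every point of $P(S)$ that has no $\epsilon$-conflict with $P(S)$.

Suppose $\mathrm{opt}_\delta=0$ and draw $z_1,\dots,z_{n+1}$. Almost surely they have no $\delta$-conflict. If the classifier trained without $z_i$ fails at $z_i$, there is thus a point $v_i\sim_\epsilon z_i$ with $v_i\not\sim_\delta z_j$ for all $j\ne i$. By Lemma 1, this happens for at most $4k$ indices. Exchangeability gives
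$$\mathbb E[\text{$\epsilon$-robust error of }f_S]\le 4k/(n+1).\tag{3}$$

**Proof of statement 2.** If $\mathrm{opt}_\delta=0$, the test accepts almost surely. If $\mathrm{opt}_\epsilon\ge\alpha$, we apply Lemma 2, in which
$$\mu=\Theta\big(\min(\alpha n,\ \alpha^2n^2/k)\big).\tag{4}$$
This is at least 64 once $n$ is a large enough multiple of $\sqrt k/\alpha$.

**Proof of statement 3.** Compare a sample from $\bar{\mathcal D}$ with a sample from $\mathcal D_\phi$ for uniform $\phi$. They can be coupled to agree unless some index $i<k$ occurs twice, which has probability at most $8\alpha^2n^2/(k-1)$. A successful test requires total variation distance at least $1/2$. ∎

The test does not need to know $X$ or $k$. Its guarantee therefore holds with $X$ equal to the unknown support of the inputs. For the full cube, we can make the law explicit.

**Proposition 1.** *Let $X=[0,1]^d$ and $0<\epsilon<\delta<1/2$.*

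1. *For $L_\infty$, we have $q^{d-1}/d\le k\le q^d$, where $q=\lceil(1-2\epsilon)/(2\delta-2\epsilon)\rceil$.*
2. *For $L_2$, we have $\Pi_{d-1}\le k\le\Pi_d$, where $\Pi_d$ is the largest number of points in $[0,1]^d$ with pairwise distances above $2\sqrt{\delta^2-\epsilon^2}$.*

*Proof.* For $L_\infty$, cover $[0,1]$ by $q$ intervals of length $2\delta$, with consecutive intervals overlapping in length $2\epsilon$. Each pair of a hard configuration lies in one of the $q^d$ product boxes, and no box contains two pairs.

Conversely, let $g=(1-2\epsilon)/(q-1)>2\delta-2\epsilon$. At least $q^{d-1}/d$ vectors $w\in\{0,\dots,q-1\}^d$ share a coordinate sum. For these, set $a_w=gw$ and $b_w=gw+2\epsilon\mathbf 1$. If $w\ne w'$, some coordinate of $w'$ exceeds that of $w$, so $\|b_{w'}-a_w\|_\infty>2\delta$.

For $L_2$, write $a_i=c_i-t_i$ and $b_i=c_i+t_i$. The parallelogram law gives $\|c_i-c_j\|^2+\|t_i+t_j\|^2>4\delta^2$, and $\|t_i+t_j\|\le2\epsilon$. This proves the upper bound. For the lower bound, append the coordinate $0$ or $2\epsilon$ to each point of a packing in dimension $d-1$. ∎

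For $L_\infty$ and $\epsilon=\delta/2$, Prach and Lampert learn to 99% with $37\lceil1/\delta\rceil^d$ examples. Verifying takes $(\lceil1/\delta\rceil-1)^{d/2}$ examples, up to a factor $O(\sqrt{d/\delta})$. As in their construction, the lower bound persists when a perfectly accurate linear classifier is known in advance, since the coordinate sum separates all $a_w$ from all $b_w$.

## 4. Imperfect fits need more data

A single conflicting pair makes the test above reject. We next ask what it costs to tolerate a small unavoidable error, caused for example by label noise.

**Theorem 2.** *For $0\le\eta<\alpha\le1/100$,*
$$n_V(\alpha,\eta)=\Omega\Big(\frac{\sqrt k}{\alpha}+\frac{k\eta}{\alpha^2\log k}\Big).$$
*There is a constant $c>0$ such that for $\eta\le c\alpha$,*
$$n_V(\alpha,\eta)=O\Big(\frac{\sqrt k}{\alpha}+\frac{k\eta}{\alpha^2}\Big).$$
*All constants are universal.*

**Proof Sketch.** For the upper bound we accept when $\mathrm{err}(S)\le4\eta n$ and use Lemma 2. For the lower bound we place a few heavy conflicts on a hard configuration, with masses chosen to imitate many light conflicts. The full proof is in Section A.

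For fixed $\alpha$ and $\eta=k^{-\theta}$ with $\theta>0$, the cost is $k^{\max(1/2,\,1-\theta)+o(1)}$. The square-root law thus lasts until the tolerated error reaches about $1/\sqrt k$.

## 5. Two classes are easier to measure than three

Finally, we ask for the value of the best robust accuracy. Here the number of classes matters.

**Theorem 3.** *Fix $0<\alpha\le1/500$.*

1. *On every domain and for every $K$, we have $\Omega(k/\log k)\le n_M(\alpha)\le O_\alpha(k)$.*
2. *For $K=2$, we have $n_M(\alpha)=o(k)$ as $k\to\infty$, uniformly over domains, norms and radii.*
3. *For $K=3$ and any $0<\epsilon\le\delta$, there are Euclidean domains with arbitrarily large $k$ on which $n_M(\alpha)=\Omega(k)$.*

**Proof Sketch.** The best training error on $O(k)$ examples is a good estimate. With two classes, the conflict graph of these examples is bipartite. We show that its independence number can be estimated from a vanishing fraction of its vertices, so most of the examples never have to be drawn. With three classes, the conflict graph can encode parity equations whose satisfiability cannot be seen from a small fraction of them. The full proof is in Section B.

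## 6. Related work

Work on **robust generalization** concerns the cost of producing a classifier. Our parameter $k$ is a two-radius version of the robust shattering dimension [7] for the class of all classifiers. The use of two radii is called tolerance in [6]. Leave-one-out arguments for robust learning appear in [8], and optimal rates for VC classes in [9]. Statement 1 of Theorem 1 adapts such ideas and serves as our benchmark.

The **best possible robust accuracy** is expressed through conflicts and optimal transport in [4, 5]. It is evaluated on empirical samples there, and [3] checks samples for separation. We determine when such computations become informative about the distribution.

The comparison of **testing and learning** goes back to [11]. Closest to Theorem 1 are the monotonicity testers of [12, 13], from which we take the birthday argument on disjoint violations. Their general bounds grow with the square root of the domain size. Lemma 2 replaces that size, which may be infinite here, by the learning complexity, and the resulting bound is tight on every domain. No such law holds for general hypothesis classes: for halfspaces, testing is as expensive as learning [14].

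On **estimating without learning**, Kong and Valiant [15] treat linear prediction under distributional assumptions. Logarithmic savings for discrete distributions are known from [16, 17], and the cost of tolerance in identity testing from [18]. Section A uses the moment-matching method of [17]. Sublinear estimators of matching size [19, 20] query the graph adaptively, which random examples do not allow. Our estimator combines the local algorithm of [19] with subset enumeration as in [11], greedy matching as in [21], and extrapolation in the spirit of [22]. The use of random parity equations for linear lower bounds is from [23].

## 7. Conclusion

Whether a robust classifier exists can be settled with the square root of the data needed to learn it, and robust overfitting is an optimal way to settle it. Quantitative versions of the question cost more, and with three classes they can cost as much as learning.

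These are worst-case results for a given domain, and we have not estimated $k$ for natural images. A logarithmic gap remains in Theorem 2. Our two-class estimator takes exponential time, and we give no explicit rate for its saving.

## References

[1] B. Prach, C. H. Lampert. Intriguing properties of robust classification. arXiv:2412.04245.

[2] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR 2019.

[3] Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. NeurIPS 2020.

[4] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.

[5] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML 2020.

[6] H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT 2023.

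[7] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.

[8] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS 2022.

[9] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[10] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[11] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.

[12] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. STOC 2002.

[13] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC 2021.

[14] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346.

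[15] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.

[16] G. Valiant, P. Valiant. Estimating the unseen. STOC 2011.

[17] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

[18] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT 2022.

[19] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.

[20] S. Bhattacharya, P. Kiss, T. Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. FOCS 2023.

[21] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[22] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika, 1956.

[23] A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS 2002.

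# Supplementary Material

## A. Proof of Theorem 2

**Upper bound.** Accept if $\mathrm{err}(S)\le4\eta n$. If $\mathrm{opt}_\delta\le\eta$, then $\mathbb E\,\mathrm{err}(S)\le\eta n$, so the test accepts with probability at least $3/4$. Suppose instead that $\mathrm{opt}_\epsilon\ge\alpha$. Take $c$ small and $n$ a large multiple of $\sqrt k/\alpha+k\eta/\alpha^2$. Then (4) gives $\mu\ge64$ and $\mu/2>4\eta n$, and Lemma 2 applies.

**Lower bound.** Consider a successful test with $n$ examples. Theorem 1 gives $n\ge\sqrt{k-1}/(4\alpha)$. This proves the claim for bounded $k$, so assume $k$ is large. Set
$$T=100n,\quad t=\frac{4\alpha T}{k-1},\quad L=\lceil\log_2(100k)\rceil,\quad h=\frac1{12L}.$$
It suffices to derive a contradiction from $t/h\le10^{-4}\eta/\alpha$.

**Two priors with equal moments.** Let $x_0=h/2$ and $x_j=j^2h$ for $1\le j\le L$. Define
$$Q(x)=\prod_{j=0}^L(1-x/x_j),\qquad \omega(x)=x(x-t)Q(x).$$
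Give each root $x$ of $\omega$ the weight $w(x)=t/\omega'(x)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $L$. We have $w(0)=-1$ and $w(t)\ge1$. Moreover,
$$|x_0Q'(x_0)|\ge1-\frac{\pi^2}{12}>\frac16,\qquad |x_jQ'(x_j)|=(2j^2-1)\frac{(L-j)!\,(L+j)!}{2\,L!^2}\ge\frac{j^2}2\quad(j\ge1).$$
It follows that $\sum_j|w(x_j)|\,x_j\le10t$ and $\sum_j|w(x_j)|\le20t/h$.

The negative and positive parts of $w$ have the same mass, which lies in $[1,1+20t/h]$. Normalize them to probability measures $P_0$ and $P_1$. Both live on $[0,L/12]$, they share their first $L$ moments, and their mean is at most $10t$. Also,
$$P_0(\lambda\ne0)\le20t/h,\qquad P_1(\lambda\ne t)\le0.002.$$
Expanding $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$ shows that the two mixtures of Poisson$(\lambda)$ laws have total variation distance at most
$$\sum_{r>L}\frac{(L/6)^r}{r!}\le2^{-L}\le\frac1{100k}.$$

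**The data distributions.** Draw $\lambda_1,\dots,\lambda_{k-1}$ independently, either all from $P_0$ or all from $P_1$. For $i<k$, put weight $\lambda_i$ on $(a_i,1)$ and weight $t$ on $(b_i,2)$. Put weight $T$ on $(a_k,1)$. Divide by the total weight $\Lambda$ to obtain $\mathcal D$.

Under $P_0$, equation (2) gives $\mathbb E\,\mathrm{opt}_\delta\le80\alpha t/h\le\eta/100$. Hence $\mathrm{opt}_\delta\le\eta$ with probability at least $0.99$.

Under $P_1$, at least half of the $\lambda_i$ equal $t$ with probability at least $0.99$. The variable $\Lambda-T$ has mean at most $0.44T$ and variance at most $LT$. Since $T\ge\sqrt k$, we have $\Lambda\le2T$ with probability at least $0.99$. On both events, (2) gives $\mathrm{opt}_\epsilon\ge(k-1)t/(4T)=\alpha$.

Now observe each point an independent Poisson number of times, with its weight as the mean. The two resulting laws are within total variation distance $0.01$. Given $\mathcal D$, the randomly ordered observations are independent draws from $\mathcal D$, and there are at least $n$ of them with probability at least $0.98$. The test therefore accepts with probability above $0.7$ under $P_0$ and below $0.3$ under $P_1$, a contradiction. ∎

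## B. Proof of Theorem 3

### B.1. Proof of statement 1

Measuring to accuracy $1/500$ solves the verification task with parameters $(1/100,1/200)$, so the lower bound follows from Theorem 2. The next lemma gives the upper bound.

**Lemma 3.** *For each $\alpha\in(0,1)$ there is an integer $M$ such that, for $m=Mk$ and $S\sim\mathcal D^m$, we have $\mathrm{err}(S)/m\in[\mathrm{opt}_\epsilon-\alpha,\ \mathrm{opt}_\delta+\alpha]$ with probability at least $0.99$.*

*Proof.* For the upper end, apply Hoeffding's inequality to a nearly optimal set in (1).

For the lower end, let $I$ be a largest $\delta$-conflict-free part of $S$, and let $s=\lceil12k/\alpha\rceil$. Apply (3) to the uniform distribution on $I$. It yields $F\subseteq I$ with $|F|\le s$ such that $f_F$ is $\epsilon$-robustly correct on all but $\alpha m/3$ examples of $I$.

There are at most $(em/s)^s$ index sets $F$ of size at most $s$. For a fixed one, the probability that $f_F$ is robustly correct on more than $(1-\mathrm{opt}_\epsilon+\alpha/3)m$ of the other examples is at most $e^{-2\alpha^2m/9}$. For large $M$, the union bound is below $0.005$ and $s\le\alpha m/3$. Outside this event, $|I|\le(1-\mathrm{opt}_\epsilon+\alpha)m$. ∎

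### B.2. Proof of statement 2

Let $H$ be a bipartite graph on $[m]$. For $U\subseteq[m]$, write $N(U)$ for its set of neighbors and $\iota(U)$ for the independence number of $H[U]$. *Inspecting* a set of vertices reveals their sides and the edges among them. A *$\rho$-random set* contains each vertex independently with probability $\rho$.

**Proposition 2.** *For all $\alpha,p\in(0,1)$ and all sufficiently large $m$, there is a randomized procedure that inspects at most $pm$ vertices, chosen independently of $H$, and estimates $\iota([m])$ within $\alpha m$ with probability at least $0.9$.*

To deduce statement 2, let $H$ be the $\delta$-conflict graph of the sample in Lemma 3, so that $\mathrm{err}(S)=m-\iota([m])$. Only the inspected examples have to be drawn. Thus $n_M(2\alpha)\le pMk$ for all large $k$, where $p$ is arbitrary and $M$ depends only on $\alpha$.

The proposition needs two lemmas. The first estimates the independence number after a random filter has removed the dense part of the graph.

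**Lemma 4.** *For all $\gamma,\rho\in(0,1)$ there is $c>0$ such that the following holds for large $m$. Fix $C\subseteq[m]$, let $R,R'$ be independent $\rho$-random sets, and put $C'=C\setminus N(C\cap R)$. By inspecting $C\cap(R\cup R')$ we can estimate $\iota(C')$ within $\gamma m$, with failure probability at most $e^{-cm}$.*

*Proof.* **The filtered graph is sparse.** Fix any $\Delta$ that is large in terms of $\rho$. We claim that, with probability $1-e^{-\Omega(m)}$, there is $B\subseteq C'$ such that
$$|B|\le m/\Delta^2,\quad\text{and each vertex of $C'$ has at most $\Delta$ neighbors in $C'\setminus B$.}\tag{5}$$

Start with $W=\emptyset$. While some vertex of $C'$ has more than $\Delta$ neighbors in $C\setminus N(W)$, add it to $W$. If this ends with $|N(W)\cap C|\le m/\Delta^2$, take $B=N(W)\cap C'$.

Otherwise, stop when that bound is first exceeded. Then $|W|\le m/\Delta^3+1$, and $N(W)\cap C$ avoids $R$ because $W\subseteq C'$. By a union bound over $W$, this has probability at most
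$$\exp\big(m\,[O(\Delta^{-3}\log\Delta)-\rho\Delta^{-2}]\big),$$
which proves the claim. Under (5), the set $B^+=B\cup(N(B)\cap C')$ has at most $2m/\Delta$ vertices.

**A local statistic.** Fix an integer $\Delta_0\ge8/\gamma$ for which the claim holds. The local matching algorithm of [19], together with König's theorem, gives a radius $r$ and a function $\psi$ from rooted graphs to $[0,1]$ with the following property. In every bipartite graph with at most $m$ vertices and maximum degree at most $\Delta_0$, the sum of $\psi$ over the radius-$r$ balls around all vertices is within $\gamma m/4$ of the independence number. Both $r$ and $\psi$ depend only on $\Delta_0$ and $\gamma$.

For $U\subseteq[m]$, let $U^*$ consist of the vertices of $U$ with at most $\Delta_0$ neighbors in $U$. Let $\Psi(U)$ be the sum above for $H[U^*]$. A vertex lies in at most $\kappa=(\Delta_0+1)^r$ balls, so
$$|\Psi(U)-\Psi(V)|\le\kappa\,|U^*\triangle V^*|.\tag{6}$$
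If (5) holds for $\Delta_0$, then $C'\setminus (C')^*\subseteq B^+$, and therefore
$$|\Psi(C')-\iota(C')|\le\gamma m/2.\tag{7}$$

**Extrapolating the statistic.** Condition on $C'$. Let $G(q)=\mathbb E\,\Psi(C'\cap R_q)/m$, where $R_q$ is a $q$-random set. We want to estimate $G(1)$.

The contribution of one vertex to $\Psi$ is computed by a decision tree that queries membership in $R_q$. The tree explores to depth $r$, and it scans the neighbors of each explored vertex only until it has found $\Delta_0+1$ present ones. Each leaf thus has at most $L=1+(\Delta_0+1)^{r+1}$ positive answers. A leaf with $l$ positive and $j$ negative answers has probability $q^l(1-q)^j$, so $G$ is a polynomial.

For complex $z$ with $|1-z|<1$, set $q=1-|1-z|$. Then $|z^l(1-z)^j|\le(2/q)^Lq^l(1-q)^j$. Summing over leaves and averaging over vertices gives
$$|G(z)|\le\Big(\frac2{1-|1-z|}\Big)^L.\tag{8}$$

There are $\tau>0$ and a finite set $\mathcal Q\subset[\rho/2,\rho]$, depending only on $L,\rho,\gamma$, with the following property. Any two analytic functions on the disc that satisfy (8) and differ by at most $2\tau$ on $\mathcal Q$ differ by at most $\gamma/2$ at $1$. If this failed, we could let $\tau\to0$ and let $\mathcal Q$ increase to a dense set. By Montel's theorem, a subsequence of the differences would converge to an analytic function that vanishes on an interval but not at $1$, which is impossible.

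**The estimator.** For each $q\in\mathcal Q$, thin $R'$ to a $q$-random set $R_q$ and compute $\Psi(C'\cap R_q)/m$. Choose an analytic function that satisfies (8) and is within $\tau$ of these values. Output $m$ times the real part of its value at $1$, or $0$ if there is no such function. By (7), it remains to show that each computed value is within $\tau$ of $G(q)$.

Apply (5) again, now with $\Delta\ge\max(\Delta_0,6\kappa/\tau)$. For $U\subseteq C'$ we have $U^*\triangle(U\setminus B)^*\subseteq B^+$. By (6), deleting $B$ changes both $\Psi$ and its mean by at most $\tau m/3$. After this deletion, changing the membership of one vertex changes $\Psi$ by at most $\kappa(\Delta+1)$. McDiarmid's inequality bounds the remaining deviation by $\tau m/3$, except with probability $e^{-\Omega(m)}$. ∎

The second lemma finds a set on which the filter removes little.

**Lemma 5.** *Let $\gamma\in(0,1)$, $D\ge1$ and $T=\lfloor\gamma m/D\rfloor\ge1$. Given $Y\subseteq[m]$, we can use $2T$ uniformly random vertices to choose a subset $U$ of them such that $C=Y\setminus N(U)$ has the following properties.*

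1. *The expected number of edges of $H[C]$ is at most $m^2/T$.*
2. *If $I\subseteq Y$ is a fixed independent set, and all but $\gamma m$ vertices of $Y$ have at most $D$ neighbors in $I$, then $\mathbb E|I\setminus C|\le2\gamma m$.*

*Proof.* Let $Y_1,Y_2$ be the two sides of $Y$. Draw $u_1,\dots,u_T$ and $v_1,\dots,v_T$ independently and uniformly from $[m]$. Treat repeated draws as distinct copies, and ignore draws with $u_i\notin Y_1$ or $v_j\notin Y_2$. In the *full run*, we process $v_1,v_2,\dots$ in order and match each to its free neighbor $u_i$ of least index, if it has one.

Choose $s,t\in\{0,\dots,T-1\}$ independently and uniformly. Run the same algorithm on $u_1,\dots,u_s$ and $v_1,\dots,v_t$, and let $U$ be the set of non-ignored draws that stay unmatched. By induction on $j$, this run produces exactly those edges $u_iv_j$ of the full run that have $i\le s$ and $j\le t$.

For property 1, fix $s$ and write $C_t$ for the resulting set. The sets $C_t\cap Y_1$ decrease with $t$. If $v_{t+1}\in C_t\cap Y_2$, then it has no free neighbor, so it joins $U$ and all its neighbors leave. The expected decrease of $|C_t\cap Y_1|$ is thus at least the expected number of edges of $H[C_t]$ divided by $m$. The total decrease is at most $m$, and averaging over $t$ gives the claim.

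For property 2, note that a draw $v_{t+1}\in Y_2\setminus C$ has a free neighbor, so the full run matches it. A draw $u_{s+1}\in Y_1\setminus C$ is adjacent to some $v_j$ that had no free neighbor of index at most $s$. The full run therefore matches $u_{s+1}$, to $v_j$ at the latest. Both draws are uniform and independent of $C$, so
$$\frac{\mathbb E|I\setminus C|}{m}\le\frac1T\,\mathbb E\,\#\{\text{draws from $I$ matched in the full run}\}.$$
The partner of such a draw may be one of the at most $\gamma m$ exceptional vertices. This accounts for at most $\gamma T$ draws in expectation. Otherwise the match uses one of at most $Dm$ edges, which accounts for at most $T^2D/m\le\gamma T$ draws in expectation. ∎

*Proof of Proposition 2.* **Choosing the scales.** Set $\gamma=\alpha/100$, $J=\lceil2/\gamma\rceil$ and $D_1=500J/p$. Given $D_j$, let $\rho_j=\gamma^2/(4D_j)$, and let $c_j$ be the constant of Lemma 4 for $(\gamma,\rho_j)$. Put $\xi_j=\min(c_j/2,1/D_j)$, and choose $D_{j+1}>D_j$ with $e^{-\xi_jD_{j+1}}\le\gamma/100$.

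**The procedure.** For each $j\le J$, let $A_j$ consist of $\lceil\xi_jm\rceil$ independent uniform vertices. For every $F\subseteq A_j$:

1. Set $Y=[m]\setminus N(F)$.
2. Obtain $C$ from Lemma 5 with $D=D_j$.
3. Estimate $\iota(C')$ by Lemma 4 with $\rho=\rho_j$.

Output the largest estimate. The random vertices for steps 2 and 3 are drawn once per $j$, independently of each other and of $A_j$, and are reused for all $F$.

For an inspected vertex, membership in $Y$, $C$ and $C'$ is determined by inspected edges. For large $m$, the expected number of inspected vertices is at most $5Jm/D_1=pm/100$. We abort if it exceeds $pm$, which has probability at most $0.01$.

**The output is not too large.** The probability that any estimate fails is at most $\sum_j2^{\xi_jm+1}e^{-c_jm}=o(1)$. If none fails, the output is at most $\iota([m])+\gamma m$.

**The output is not too small.** Fix a maximum independent set $I$. For some $j\le J$, at most $\gamma m/2$ vertices have a number of neighbors in $I$ that lies in $(D_j,D_{j+1}]$. Take this $j$ and $F=A_j\cap I$, so that $I\subseteq Y$.

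A vertex with more than $D_{j+1}$ neighbors in $I$ stays in $Y$ with probability at most $\gamma/100$. With probability at least $0.98$, at most $\gamma m/2$ such vertices stay, and then property 2 of Lemma 5 applies.

The filter removes at most $2\rho_j$ vertices per edge of $H[C]$ in expectation. By property 1, $\mathbb E|C\setminus C'|\le2\rho_jm^2/T\le\gamma m$. Hence $\mathbb E|I\setminus C'|\le3\gamma m$, and $\iota(C')\ge|I|-60\gamma m$ with probability at least $0.95$. The corresponding estimate is then at least $|I|-61\gamma m$.

The total failure probability is at most $0.08+o(1)$. ∎

### B.3. Proof of statement 3

**A graph that encodes parity equations.** Take $\ell$ binary variables and $M=50\ell$ triples of distinct variables, to be fixed below. The graph $\Gamma$ has two kinds of vertices.

- For each variable $i$, there are adjacent *literals* $(i,0)$ and $(i,1)$, with labels 1 and 2.
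- For each triple $j$ and each assignment $\sigma\in\{0,1\}^3$ to it, there is a vertex $(j,\sigma)$ with label 3. It is adjacent to the three literals it contradicts.

Thus $\Gamma$ has $402\ell$ vertices and $1201\ell$ edges, and adjacent vertices have different labels.

For $z\in\{0,1\}^M$, give $(j,\sigma)$ weight 1 if $\sigma$ has parity $z_j$, and weight 0 otherwise. Give each literal of variable $i$ weight $2\deg(i)$, where $\deg(i)$ counts the triples containing $i$. The total weight is $16M$.

If an independent set contains neither literal of $i$, then adding $(i,0)$ and removing its neighbors does not reduce the weight. So some heaviest independent set encodes a full assignment. Its weight is $6M+\mathrm{sat}(z)$, where $\mathrm{sat}(z)$ is the largest number of the parity equations that can hold together.

**The domain.** Let $A$ be the adjacency matrix of $\Gamma$. For small $\theta>0$, the matrix $\mathrm{Id}+\theta A$ is a Gram matrix. After scaling, it gives points $x_u$ whose distance is $2\epsilon$ for adjacent vertices and larger for distinct non-adjacent ones.

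Assume $\epsilon<\delta$. Let $\mathcal T$ be the vertex set of a regular simplex with side $2\sqrt{\delta^2-\epsilon^2}$, where $|\mathcal T|$ is a very large multiple of $402\ell$. We call its elements *tags* and set $X=\{x_u\}_u\times\mathcal T$. Two points with different tags are within distance $2\delta$ exactly when their vertices are equal or adjacent. (For $\epsilon=\delta$, omit the tags throughout.)

Each pair of a hard configuration projects to an ordered pair of equal or adjacent vertices. No two pairs have the same projection, since then $\|a_i-b_j\|\le2\delta$. The literals $(i,0)$ with distinct tags form a hard configuration with $a_i=b_i$. Hence
$$\ell\le k\le2804\,\ell.$$

**Two random distributions.** In both cases, an example is a labeled vertex $u$ drawn in proportion to its weight, together with a tag.

- In the first case, $z$ lists the parities of a uniformly random assignment. We split $\mathcal T$ at random into equal parts, one per vertex, and $u$ draws its tag uniformly from its own part. All $\delta$-conflicts then follow edges of $\Gamma$, so $\mathrm{opt}_\delta\le9/16$.
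- In the second case, $z$ is uniform and tags are uniform on $\mathcal T$. By Hoeffding's inequality and a union bound, $\mathrm{sat}(z)\le0.6M$ with probability at least $1-(2/e)^\ell$. Each tag carries a copy of $\Gamma$ made of $\epsilon$-conflicts, so on this event $\mathrm{opt}_\epsilon\ge9.4/16$.

The gap is $0.025>2\alpha$, so measuring distinguishes the two cases.

**Few examples cannot distinguish them.** Let $n\le\ell/100$. For large $|\mathcal T|$, the $n$ tags are distinct with probability at least $0.999$. Given this, in both cases they form a uniform tuple of distinct tags, independent of the vertices.

The vertices depend on $z$ only through its bits at no more than $n$ indices, and these indices are chosen independently of $z$. If the corresponding triples are linearly independent over $\mathbb F_2$, those bits are uniform in both cases.

Choose the $M$ triples independently and uniformly. Any $s$ triples that sum to zero involve at most $3s/2$ variables. The observed triples are therefore dependent with probability at most
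$$\sum_{s=2}^n\binom ns\Big(\frac{2e\ell}{3s}\Big)^{3s/2}\Big(\frac{3s}{2\ell}\Big)^{3s}\le\sum_{s\ge2}40^{-s}<0.001.$$
Fix triples for which this bound holds over the sampling alone. The two sample laws are then within total variation distance $0.01$. For large $\ell$, we conclude that $n_M(\alpha)>\ell/100=\Omega(k)$. ∎
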